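\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{\bf A Staircase of Large-Population Limits at the Critical Horizon of Indefinite Linear-Quadratic Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper studies the state average of the $N$-player open-loop Nash equilibrium in scalar indefinite linear-quadratic mean field games with piecewise constant coefficients. We assume that a negative control weight drives the effective weight $R+D^2P$ to zero, in a nondegenerate way, while the Riccati solutions stay bounded. Let the horizon fall short of the resulting $N$-player critical horizon by $N^{-\theta+o(1)}$, where $\theta>0$. The equilibrium is then unique, and its expected state average converges to the usual mean field. If $\theta$ is not a multiple of $4$, the state average itself has a deterministic limit at positive times. This limit solves the mean field equation, but it starts from the $\lfloor\theta/4\rfloor$th iterate of the initial mean under an explicit affine map. Every step of this staircase is attained by a specially constructed game whose coefficients and critical horizon do not depend on $N$. For $\theta<4$ and nondegenerate initial states, we find the exact exponent of the fluctuations. At the limiting critical horizon, under a sign condition, we prove a central limit theorem on the scale $N^{-1/4}$ in which half of the variance is lost.

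\vspace{2mm}
\noindent{\bf Keywords:}\quad mean field games, direct approach, indefinite control weight, law of large numbers, random energy model

\section{Introduction}

{\it Mean field games} (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang et al. \cite{HMC}, describe large populations of weakly interacting agents. In the {\it linear-quadratic} (LQ) case, a control that enters the diffusion may carry a negative weight, because the variance it creates is itself costly (Chen et al. \cite{CLZ}). What must be positive is an {\it effective weight}, which involves the solution of a Riccati equation. A negative control weight can make the effective weight vanish at a finite horizon, which we call critical.

The direct approach to MFGs solves the $N$-player game and then passes to the limit. Huang and Zhou \cite{HZ} characterized its asymptotic solvability. Huang and Yang \cite{HY} treated feedback equilibria with controlled diffusions and indefinite weights; their definition of asymptotic solvability requires a lower bound on the effective weight that is uniform in $N$. Cong and Shi \cite{CS} derived the open-loop equilibrium of a scalar indefinite game whose $N$-player effective weight $\alpha_N$ does not vanish. They then used the law of large numbers to replace the state average by the solution $\bar x$ of an {\it ordinary differential equation} (ODE). Further developments of the method appear in \cite{LWZ} and \cite{SS}. Outside the LQ setting, Delarue et al. \cite{DLR} proved a central limit theorem on the scale $N^{-1/2}$, and Bayraktar and Horikawa \cite{BH} obtained convergence rates under volatility control.

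In this paper, we ask whether the law of large numbers in \cite{CS} holds on the whole range of horizons for which $\alpha_N>0$, and what replaces it if it does not. To our knowledge, this question has not been considered. Under the nondegeneracy assumption (H) of Section 2, and at distance $N^{-\theta+o(1)}$ from the $N$-player critical horizon, our contributions are the following.

$\bullet$ If $4n<\theta<4n+4$, the state average converges in probability, at positive times, to the solution of the mean field ODE started from $F^n(\bar\xi)$. Here $\bar\xi$ is the initial mean and $F$ is an explicit affine map. The expected state average converges to $\bar x$ for every $\theta>0$ (Theorem \ref{stair}).

$\bullet$ For each $n\ge1$ we construct a game, with data and horizon independent of $N$, that realizes the $n$th step. For all large $N$ it satisfies the assumptions (A1)--(A4) of \cite{CS} and has a unique equilibrium, yet its state average has a deterministic limit different from $\bar x$ (Theorem \ref{fixed}). The limiting effective weight of this game vanishes at the initial time only.

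$\bullet$ For $\theta<4$ and nondegenerate initial states, we determine the exponent of the fluctuations (Theorem \ref{rate}). If the $N$-player critical horizon exceeds the limiting one to first order in $1/N$, the game played on the limiting critical horizon has Gaussian fluctuations of size $N^{-1/4}$. The limit law carries exactly half of the asymptotic variance (Theorem \ref{clt}).

The reason is that, on a logarithmic clock, the equilibrium states behave like geometric Brownian motions coupled through their volatilities. An average of {\it independent} geometric Brownian motions is the partition function of Derrida's random energy model \cite{Der}. Its limit laws were found by Bovier et al. \cite{BKL}; see also \cite{BBM}, \cite{PK}, and \cite{SK} for a coupling through the drift. Our fluctuation exponent, the factor one half and the first threshold $\theta=4$ correspond to Theorems 1.4 and 1.5 of \cite{BKL}, and the truncation and fractional moment arguments below are standard in that subject. The independent model has a single breakdown of the law of large numbers. In the game, the interaction restarts the mechanism after each breakdown, and this produces the staircase.

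Section 2 states the problem. Section 3 describes the equilibrium near the critical horizon, and Section 4 proves the limit theorems. Section 5 contains examples, including the games with fixed data. Section 6 concludes.

We write $\ell:=\log N$, $Y^{(N)}:=\frac1N\sum_{i=1}^NY_i$ and $Y^*(s):=\sup_{u\le s}|Y(u)|$. The constants in $\lesssim$ and $O(\cdot)$ do not depend on $N$, time or the sample point. For random variables $Y_N$ and numbers $\lambda_N>0$, $Y_N\prec\lambda_N$ means that $\PP(|Y_N|>N^\varepsilon\lambda_N)\to0$ for every $\varepsilon>0$. We call $Y_N$ {\it negligible} if $Y_N\prec N^{-\kappa}$ for some $\kappa>0$.

\section{Problem formulation}

We use the model of \cite{CS}. Agent $i$, $1\le i\le N$, has the scalar state
\begin{equation}
dx_i=(Ax_i+Bu_i+f)dt+(Cx_i+Du_i+g)dW_i,\qquad x_i(0)=\xi_i,
\end{equation}
and the cost
\begin{equation}
J_i^N=\frac12\E\Big\{\int_0^T\big[Q(x_i-\Gamma x^{(N)}-\eta)^2+Ru_i^2\big]dt+H\big(x_i(T)-\Gamma_0x^{(N)}(T)-\eta_0\big)^2\Big\}.
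\end{equation}
Controls are square integrable and progressively measurable for the augmented filtration $(\mathcal F_t)$ generated by all the $\xi_j$ and $W_j$. A {\it Nash equilibrium} is a profile in which each $u_i$ minimizes $J_i^N$ when the other control processes are held fixed.

In order to vary $T$, we regard the coefficients as functions of the time to go $r=T-t$. They are step functions of $r\ge0$ with finitely many jumps, and are constant on some half-line $[r_0,\infty)$. Constant coefficients correspond to $r_0=0$. The following conditions are in force throughout.

\noindent{\bf (A1)} The $\xi_i$ are i.i.d. and square integrable, with mean $\bar\xi$ and a law independent of $N$.

\noindent{\bf (A2)} The $W_i$ are independent standard Brownian motions, independent of the $\xi_j$.

\noindent{\bf (A3)} $Q\ge0$ and $H\ge0$.

For a parameter $h$, put $G:=B+CD$ and
\begin{equation}
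\alpha:=R+D^2S,\qquad \beta:=GS-hBK,\qquad \gamma:=BK,\qquad \delta:=B\phi+DgS,
\end{equation}
where, with a prime denoting $d/dr$,
\begin{equation}\label{ric}
\left\{\begin{aligned}
S'&=(2A+C^2)S+(1-h\Gamma)^2Q-\alpha^{-1}\big[G^2S^2+h(1-h)B^2K^2\big],\\
K'&=2AK-(1-h\Gamma)\Gamma Q-\alpha^{-1}(2\beta+\gamma)\gamma,\\
\phi'&=A\phi+f\big(S+(1-h)K\big)+CgS-(1-h\Gamma)Q\eta-\alpha^{-1}(\beta+\gamma)\delta,\\
(S&,K,\phi)(0)=(1-h\Gamma_0)H\,\big(1-h\Gamma_0,\,-\Gamma_0,\,-\eta_0\big).
\end{aligned}\right.
\end{equation}
The function $P:=S-hK$ satisfies
\begin{equation}\label{ricP}
P'=2AP+C^2S+(1-h\Gamma)Q-\alpha^{-1}\beta^2.
\end{equation}
For $h=1/N$, the triple $(P,K,\phi)$ solves the $N$-player system (3.14)--(3.16) of \cite{CS}, and $\alpha$ is their $\alpha_N$. For $h=0$ we obtain their limiting system (3.19)--(3.21). Their assumption (A4) is $\alpha_N\ne0$. We study the situation in which it eventually fails.

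\noindent{\bf (H)} On $[r_0,\infty)$ we have $R<0$ and $G\neq0$. For $h=0$ there is $T_*\in(r_0,\infty)$ such that (\ref{ric}) has a bounded solution on $[0,T_*)$, $\alpha$ has a positive lower bound on $[0,r]$ for each $r<T_*$, and $\alpha(r)\to0$ as $r\uparrow T_*$.

Explicit sufficient conditions are given in Section 5. Under (H), $D\ne0$ on $[r_0,\infty)$ and $S(r)\to S_*:=-R/D^2>0$. We shall see that $(\beta,\gamma,\delta)$ has a limit $(\beta_*,\gamma_*,\delta_*)$ at $T_*$, with $\beta_*=GS_*\ne0$. Define
\begin{equation}
F(y):=-\frac{\gamma_*y+\delta_*}{\beta_*},\qquad y_n:=F^n(\bar\xi),\quad n\ge0.
\end{equation}
Our problem is the following.

\noindent{\bf (P)}: Determine the limit of the equilibrium state average as $N\to\infty$, when the horizon approaches $T_*$ and $\alpha_N$ remains positive.

\section{The equilibrium near the critical horizon}

We first locate the critical horizon of the $N$-player game. With the coefficients of $[r_0,\infty)$, let
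$$\varphi(y):=(2A+C^2)y+Q-\frac{G^2y^2}{R+D^2y},\qquad y>S_*.$$

\begin{mylem}\label{fold}
Assume (H). There is a smooth function $T_*(h)$, defined for small $|h|$, such that $T_*(0)=T_*$ and (\ref{ric}) has a solution with $\alpha>0$ on $[0,T_*(h))$. Put $w:=\sqrt{T_*(h)-r}$. For $r_0\le r\le T_*(h)$, the functions $S,K,\phi$ and $\alpha/w$ are smooth in $(w,h)$, up to $w=0$. Moreover, $\alpha/w$ is positive and equals $\sqrt2|D\beta_*|$ at $(w,h)=(0,0)$.

The smoothness persists if $(S,K,\phi)(r_0)$ is treated as a further parameter, and $\partial T_*/\partial S(r_0)>0$ at $h=0$.
\end{mylem}

\begin{proof}
On $[0,r_0]$ the solution depends smoothly on $h$. On $[r_0,\infty)$ introduce the time $\tau$ by $dr=\alpha\,d\tau$. This turns (\ref{ric}) into an autonomous polynomial system.

For $h=0$ we have $(\alpha^2)'\to-2D^2\beta_*^2$ as $r\uparrow T_*$, so $1/\alpha$ is integrable. The bounded trajectory therefore reaches $\{\alpha=0\}$ at a finite value of $\tau$. The crossing is transversal, since $d\alpha/d\tau=-D^2\beta_*^2$ there. By the implicit function theorem, the first hitting time $\tau_*(h)$ and $T_*(h):=r(\tau_*(h))$ are smooth in $h$ and in the data at $r_0$.

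With $u:=\tau_*(h)-\tau$ we have $\alpha=u\kappa_1(u,h)$ and $w^2=u^2\kappa_2(u,h)$. Here $\kappa_1,\kappa_2$ are smooth and positive, and $\kappa_1(0,0)=2\kappa_2(0,0)=D^2\beta_*^2$. Since $2\partial_uw=\alpha/w=\kappa_1/\sqrt{\kappa_2}>0$, we may use $w$ as a coordinate in place of $u$.

Finally, for $h=0$ we have $S'=\varphi(S)<0$ on $[r_0,T_*)$. Hence $T_*=r_0+\int_{S_*}^{S(r_0)}dy/|\varphi(y)|$, which gives the last assertion.
\end{proof}

The feedback formula below is that of \cite[Proposition 3.1]{CS}. We verify optimality and uniqueness by means of a potential in the sense of \cite{MS}.

\begin{mypro}\label{nash}
Assume (H), let $N$ be large, $h=1/N$ and $0<T<T_*(1/N)$. The game has exactly one Nash equilibrium, namely
$$u_i=-\alpha^{-1}\big(\beta x_i+\gamma x^{(N)}+\delta\big),\qquad i=1,\dots,N.$$
\end{mypro}

\begin{proof}
Let
\begin{align*}
\mathcal P(u):=\frac12\E\sum_i\Big\{&\int_0^T\big[(1-h\Gamma)Qx_i(x_i-\Gamma x^{(N)}-2\eta)+Ru_i^2\big]dt\\
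&+(1-h\Gamma_0)Hx_i(T)\big(x_i(T)-\Gamma_0x^{(N)}(T)-2\eta_0\big)\Big\}.
\end{align*}
The control $u_i$ affects only $x_i$, and the integrands of $\mathcal P$ and $J_i^N$ have the same derivatives in $(x_i,u_i)$. Thus $J_i^N-\mathcal P$ does not depend on $u_i$. Consequently, every equilibrium is a critical point of $\mathcal P$, and every minimizer of $\mathcal P$ is an equilibrium.

Apply It\^o's formula to $\frac12\sum_ix_i(Px_i+Kx^{(N)}+2\phi)$ and use (\ref{ric})--(\ref{ricP}). This yields
$$\mathcal P(u)=\text{const}+\frac12\E\int_0^T\alpha\sum_iv_i^2\,dt,\qquad v_i:=u_i+\alpha^{-1}(\beta x_i+\gamma x^{(N)}+\delta).$$
The gains are bounded, so $u\mapsto v$ is an affine homeomorphism of the space of profiles. Hence $v=0$ is the only critical point, and it is the minimizer.
\end{proof}

From now on (H) holds, $x_i$ denotes the equilibrium state, and the horizon $T_N$ satisfies
\begin{equation}\label{theta}
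0<d_N:=T_*(1/N)-T_N=N^{-\theta+o(1)},\qquad 0<\theta<\infty.
\end{equation}
At time $t$ we have $w=\sqrt{d_N+t}$. The states solve
\begin{equation}
dx_i=(ax_i+bx^{(N)}+c)dt+(\sigma x_i+\varrho x^{(N)}+\chi)dW_i,
\end{equation}
where
$$(a,b,c):=(A,0,f)-B\alpha^{-1}(\beta,\gamma,\delta),\qquad(\sigma,\varrho,\chi):=(C,0,g)-D\alpha^{-1}(\beta,\gamma,\delta)$$
are evaluated at $h=1/N$, $r=T_N-t$. The subscript $\infty$ marks the same functions at $h=0$, $r=T_*-t$, extended by zero for $t>T_*$. Let $\iota:=-\operatorname{sgn}(D\beta_*)$, with $D$ taken on $[r_0,\infty)$. Lemma \ref{fold} gives, on $[0,T_N]$,
\begin{gather}
|(a,b,c,\sigma,\varrho,\chi)|\lesssim\frac1w,\qquad
\iota\sqrt2\,w\,(\sigma,\varrho,\chi)=\Big(1,\frac{\gamma_*}{\beta_*},\frac{\delta_*}{\beta_*}\Big)+O\Big(w+\frac1N\Big),\label{size}\\
\int_0^{T_N}|(a,b,c)-(a_\infty,b_\infty,c_\infty)|\,dt\lesssim\sqrt{d_N}+\frac1N.\label{L1}
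\end{gather}
To see (\ref{L1}), note that for $r\ge r_0$ we are comparing $\kappa(w,1/N)/w$ with $\kappa(\sqrt t,0)/\sqrt t$ for a smooth function $\kappa$. We have $|w-\sqrt t|\le\sqrt{d_N}$ and $\int_0^{T_N}(t^{-1/2}-w^{-1})dt\le2\sqrt{d_N}$. On the remaining interval the coefficients are piecewise Lipschitz in $r$ and smooth in $h$, and $|T_N-T_*|\lesssim d_N+1/N$.

Let $\bar x^y$ be the solution of the mean field ODE
\begin{equation}\label{ode}
\dot{\bar x}^y=(a_\infty+b_\infty)\bar x^y+c_\infty,\qquad\bar x^y(0)=y,
\end{equation}
whose coefficients are integrable. The mean field of \cite[(3.23)]{CS} is $\bar x:=\bar x^{\bar\xi}$. By (\ref{L1}) and Gronwall's inequality,
\begin{equation}\label{mean}
\sup_{t\le T_N}|\E x^{(N)}(t)-\bar x(t)|\lesssim\sqrt{d_N}+1/N.
\end{equation}

Next we remove the drift. Let $\Phi:=\exp\int_0^ta$ and $\Psi:=\exp\int_0^t(a+b)$. Both are bounded above and away from zero, uniformly in $N$. Set
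$$X_i:=\xi_i+\int_0^t\Phi^{-1}(\sigma x_i+\varrho x^{(N)}+\chi)dW_i,\quad M:=X^{(N)},\quad I:=\int_0^t\Phi^{-1}(bx^{(N)}+c)du.$$
Then $x_i=\Phi(X_i+I)$ and $dx^{(N)}=((a+b)x^{(N)}+c)dt+\Phi\,dM$. Variation of constants and integration by parts give
\begin{equation}\label{Lop}
x^{(N)}-\E x^{(N)}=\cL(M-\bar\xi),\qquad \cL y:=\Phi y+\Psi\int_0^tb\,\Phi\Psi^{-1}y\,du.
\end{equation}
We have $\cL1=\Psi$ and $\cL^{-1}y=\Phi^{-1}y-\int_0^t\Phi^{-1}by\,du$. Both $\cL$ and $\cL^{-1}$ are bounded in the supremum norm, uniformly in $N$. In particular,
\begin{equation}\label{Ibound}
|I|\lesssim w(1+M^*),\qquad|I-\E I|\lesssim(M-\bar\xi)^*,\qquad|\E I|+|\Phi^{-1}-1|\lesssim w.
\end{equation}

Finally, we pass to the logarithmic clock $s:=\frac12\log(1+t/d_N)$, keeping the same letters for all processes. It runs over $[0,L]$, where $L=(\theta/2+o(1))\ell$, and $w\lesssim e^{s-L}$. The processes $\tilde W_i:=\int\iota(\sqrt2w)^{-1}dW_i$ are independent standard Brownian motions in this clock, and
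\begin{equation}\label{log}
dX_i=(\varsigma X_i+U)d\tilde W_i,
\end{equation}
where $\varsigma:=\iota\sqrt2w\sigma$ and $U:=\iota\sqrt2w\big(\varrho M+(\sigma+\varrho)I+\Phi^{-1}\chi\big)$. Put $e_N(s):=1/N+e^{s-L}$. From (\ref{size}) and (\ref{Ibound}),
\begin{align}
|\varsigma-1|&\lesssim e_N,&|U+\varsigma F(M)|&\lesssim e_N(1+M^*),\label{U1}\\
|\E U+\varsigma y_1|&\lesssim e_N,&|U-\E U|&\lesssim(M-\bar\xi)^*.\label{U2}
\end{align}
We shall also use
$$\Lambda(s):=\int_0^s\varsigma^2du=s+O(1),\qquad Z_i(s):=\exp\Big(\int_0^s\varsigma\,d\tilde W_i-\frac12\Lambda(s)\Big).$$

\section{Limits of the state average}

Our main result is the following.

\begin{mythm}\label{stair}
Assume (H) and (\ref{theta}), with $4n<\theta<4n+4$ for an integer $n\ge0$. Then, for every $t_0\in(0,T_*)$,
$$\sup_{t_0\le t\le T_N}\big|x^{(N)}(t)-\bar x^{y_n}(t)\big|\to0\quad\text{in probability},$$
whereas $\sup_{t\le T_N}|\E x^{(N)}(t)-\bar x^{y_0}(t)|\to0$.
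\end{mythm}

The idea is that (\ref{log}) draws a typical agent towards the point $F(M)$, where its volatility nearly vanishes. A few agents with very large states keep the average in place, but among $N$ agents they survive only for a time $2\ell$. The next two lemmas make this precise.

For a progressively measurable process $V$ with bounded paths, let $Y_i$ solve $dY_i=(\varsigma Y_i+V)d\tilde W_i$, $Y_i(0)=0$, and put $\cR V:=Y^{(N)}$. The map $\cR$ is linear, and $V$ may depend on all the noises. Define
$$\rho(\vartheta):=\begin{cases}\frac12-\frac\vartheta4,&0<\vartheta\le1,\\[1mm]\big(1-\frac{\sqrt\vartheta}2\big)^2,&1\le\vartheta<4,\end{cases}$$
so that $0<\rho<1/2$. In both lemmas, $0\le s_0\le s_1\le L$ are deterministic and may depend on $N$.

\begin{mylem}\label{resp}
Suppose that $V=0$ on $[0,s_0)$ and $V^*(s_1)\prec\lambda_N$. Let $0<\vartheta<4$.

(i) $\sup_{s\le s_1}\frac1N\sum_i|Y_i(s)|\prec\lambda_N$.

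(ii) If $s_1-s_0\le(\vartheta/2+o(1))\ell$, then $(\cR V)^*(s_1)\prec N^{-\rho(\vartheta)}\lambda_N$.

(iii) If $s_1\le(\vartheta/2+o(1))\ell$ and $y\in\mathbb R$, then
$$\sup_{s\le s_1}\Big|\frac1N\sum_i(\xi_i-y)Z_i(s)-(\bar\xi-y)\Big|\prec N^{-\rho(\vartheta)}.$$
\end{mylem}

\begin{proof}
Truncate $V$ at $\pm\lambda$, where $\lambda:=N^\varepsilon\lambda_N$. This changes the $Y_i$ on $[0,s_1]$ only on an event of vanishing probability. Since $\varepsilon>0$ is arbitrary, it suffices to prove (i) and (ii) for $|V|\le\lambda$, with $\lambda$ in place of $\lambda_N$.

For $p\in[1,2]$, the function $\psi(y):=(y^2+\lambda^2)^{p/2}$ satisfies
$$0\le\psi''\le p\lambda^{p-2},\qquad y^2\psi''\le p(p-1)\psi+p\lambda^p.$$
Also, $(\varsigma y+V)^2\le(1+1/\ell)\varsigma^2y^2+(1+\ell)\lambda^2$. By It\^o's formula,
$$\frac d{ds}\E\psi(Y_i)\le\frac{p(p-1)}2\Big(1+\frac1\ell\Big)\varsigma^2\,\E\psi(Y_i)+O(\ell\lambda^p).$$
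Since $Y_i(s_0)=0$, $L\lesssim\ell$ and $\Lambda(s)=s+O(1)$, Gronwall's inequality gives
\begin{equation}\label{mom}
\E|Y_i(s_1)|^p\lesssim\ell^2\lambda^pe^{p(p-1)(s_1-s_0)/2}.
\end{equation}
Part (i) follows from the case $p=1$ and the maximal inequality for the submartingale $\frac1N\sum_i|Y_i|$.

The martingales $Y_i$ are orthogonal, so $\langle\cR V\rangle^{p/2}\le N^{-p}\sum_i\langle Y_i\rangle^{p/2}$. For $p>1$, the Burkholder--Davis--Gundy and Doob inequalities and (\ref{mom}) yield
$$\E\big[(\cR V)^*(s_1)^p\big]\lesssim N^{-p}\sum_i\E|Y_i(s_1)|^p\le\lambda^pN^{(p-1)(p\vartheta/4-1)+o(1)}.$$
For $p=\min(2,2/\sqrt\vartheta)$ the exponent is $-p\rho(\vartheta)+o(1)$, which proves (ii).

For (iii), apply the same argument to the orthogonal martingales $(\xi_i-y)(Z_i-1)$, whose $p$th moments are $O(e^{p(p-1)s_1/2})$, and use $\xi^{(N)}-\bar\xi\prec N^{-1/2}$.
\end{proof}

\begin{mylem}\label{freeze}
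Let $s_1-s_0\ge(2+\varepsilon)\ell$ for a fixed $\varepsilon>0$. Let the $\zeta_i$ be $\mathcal F_{s_0}$-measurable, with $\frac1N\sum_i|\zeta_i|\prec1$. Then the supremum of $\Sigma(s):=\frac1N\sum_i|\zeta_i|Z_i(s)/Z_i(s_0)$ over $[s_1,L]$ is negligible.
\end{mylem}

\begin{proof}
Choose $p<1$ with $p(1+\varepsilon/2)>1$. By subadditivity and concavity of $y\mapsto y^p$,
$$\E[\Sigma(s_1)^p\mid\mathcal F_{s_0}]\lesssim N^{-p}\sum_i|\zeta_i|^pe^{-p(1-p)(s_1-s_0)/2}\le\Sigma(s_0)^pN^{(1-p)(1-p(1+\varepsilon/2))}.$$
The last exponent is negative. Conditionally on $\mathcal F_{s_0}$, the process $\Sigma^p$ is a nonnegative supermartingale, and its maximal inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stair}]
The assertion on expectations is (\ref{mean}).

{\it Step 1: an a priori bound.} We show that $M^*(L)\prec1$. By (\ref{U1}), $|U|\lesssim1+M^*$. Suppose that $M^*(s_0)\prec1$, as is true for $s_0=0$. Let $s_1:=\min(s_0+\ell,L)$, fix $\varepsilon>0$, and let $\tau$ be the first time at which $|M|\ge N^\varepsilon$. On $[0,\tau\wedge s_1]$,
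$$M=\frac1N\sum_i\xi_iZ_i+\cR(U\one_{[0,s_0]})+\cR(U\one_{(s_0,\tau]}).$$
The first term is dominated by a nonnegative martingale with mean $\E|\xi_1|$, so its supremum is $\prec1$. The same bound holds for the second term by Lemma \ref{resp}(i). The supremum of the third is $\prec N^{\varepsilon-\rho(2)}$ by Lemma \ref{resp}(ii). With probability tending to one we thus have $M^*(\tau\wedge s_1)<N^\varepsilon$, which forces $\tau>s_1$. Hence $M^*(s_1)\prec1$.

A bounded number of such steps covers $[0,L]$. Using Lemma \ref{resp}(i) once more,
\begin{equation}\label{apriori}
M^*(L)+U^*(L)+\sup_{s\le L}\frac1N\sum_i|X_i(s)|\prec1.
\end{equation}

{\it Step 2: the plateaus.} For $j\ge0$ and $0<\varepsilon<1$, put
$$\mathcal I_j(\varepsilon):=[(2j+\varepsilon)\ell,\,(2j+2-\varepsilon)\ell]\cap[0,L].$$
We claim that $\sup_{\mathcal I_j(\varepsilon)}|M-y_j|$ is negligible for all such $j$ and $\varepsilon$. For $j=0$ this follows from $M=\frac1N\sum_i\xi_iZ_i+\cR U$, (\ref{apriori}) and Lemma \ref{resp}(ii),(iii).

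Let $j\ge1$ and assume the claim for $j-1$. We need only consider those $N$ for which $\mathcal I_j(\varepsilon)\ne\emptyset$. Then
$$\mathcal I_{j-1}(\varepsilon/2)=[s_0,s_1],\qquad s_0=(2j-2+\varepsilon/2)\ell,\quad s_1=(2j-\varepsilon/2)\ell,$$
and $e_N\le2N^{-\varepsilon}$ on this interval. Define
$$V:=U+\varsigma y_j=\big(U+\varsigma F(M)\big)+\varsigma\big(F(y_{j-1})-F(M)\big).$$
We have $V^*(L)\prec1$. By (\ref{U1}), (\ref{apriori}) and the induction hypothesis, $\sup_{[s_0,s_1]}|V|$ is negligible. Since $d(X_i-y_j)=(\varsigma(X_i-y_j)+V)d\tilde W_i$, we obtain, for $s\ge s_0$,
$$M(s)-y_j=\frac1N\sum_i(X_i(s_0)-y_j)\frac{Z_i(s)}{Z_i(s_0)}+\cR(V\one_{(s_0,s_1]})(s)+\cR(V\one_{(s_1,L]})(s).$$
On $\mathcal I_j(\varepsilon)$ we have $s-s_0\ge(2+\varepsilon/2)\ell$ and $s-s_1\le(2-\varepsilon/2)\ell$. The three terms are therefore uniformly negligible there, by Lemma \ref{freeze} with (\ref{apriori}), by Lemma \ref{resp}(i), and by Lemma \ref{resp}(ii), respectively. This proves the claim.

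{\it Step 3: return to the original clock.} Since $L/\ell\to\theta/2\in(2n,2n+2)$, we have $[L-\varepsilon\ell,L]\subset\mathcal I_n(\varepsilon)$ for small $\varepsilon$ and large $N$. In the original clock this is an interval $[t_N,T_N]$ with $\sqrt{t_N}\le w(t_N)\lesssim N^{-\varepsilon}$. By (\ref{Lop}),
$$x^{(N)}=\big[\E x^{(N)}+\Psi(y_n-\bar\xi)\big]+\cL(M-y_n).$$
The bracket converges uniformly to $\bar x^{y_n}$ by (\ref{L1}). For $t\ge t_N$, the bound $|b|\lesssim1/w$ gives
$$|\cL(M-y_n)(t)|\lesssim\sup_{[t_N,T_N]}|M-y_n|+w(t_N)\Big(1+\sup_{[0,T_N]}|M|\Big).$$
The right side is negligible by Steps 1 and 2.
\end{proof}

For $\theta<4$ the law of large numbers holds, but it is slower than usual. In the rest of this section, $\zeta_i:=\xi_i-F(\bar\xi)$.

\begin{mythm}\label{rate}
Assume (H), (\ref{theta}) with $\theta<4$, and $\E\zeta_1^2>0$. Then
$$\frac1{\log N}\log\sup_{t\le T_N}\big|x^{(N)}(t)-\E x^{(N)}(t)\big|\to-\rho(\theta)\quad\text{in probability}.$$
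\end{mythm}

\begin{proof}
Write $\rho=\rho(\theta)$. By (\ref{Lop}) it suffices to treat $(M-\bar\xi)^*(L)$. With $\Xi:=\frac1N\sum_i\zeta_iZ_i-\E\zeta_1$ and $V_0:=\E U+\varsigma y_1$,
\begin{equation}\label{dec}
M-\bar\xi=\Xi+\cR V_0+\cR(U-\E U).
\end{equation}
For the deterministic input $V_0$ we have $\frac d{ds}\E Y_i^2=\varsigma^2\E Y_i^2+V_0^2$. Since $e^L\le N^2$ for large $N$, (\ref{U2}) gives
\begin{equation}\label{V0}
\E\big[(\cR V_0)^*(L)^2\big]\lesssim\frac1N\int_0^Le^{L-s}e_N(s)^2ds\lesssim\frac1N.
\end{equation}
By (\ref{U2}), (\ref{apriori}) and Lemma \ref{resp}(ii),(iii), it follows that $(M-\bar\xi)^*(L)\prec N^{-\rho}$. This is the upper bound. Inserting it into the last term of (\ref{dec}) gives
$$(M-\bar\xi-\Xi)^*(L)\prec N^{-\min(2\rho,1/2)}.$$
As $0<\rho<1/2$ and $\Xi(0)\prec N^{-1/2}$, it remains to bound $(\Xi-\Xi(0))^*(L)$ from below.

Put $\Lambda=\Lambda(L)$. After a deterministic time change,
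$$\langle\Xi\rangle_L=\frac1{N^2}\sum_i\zeta_i^2\int_0^\Lambda e^{2\omega_i(u)-u}du,$$
where the $\omega_i$ are independent standard Brownian motions, independent of the $\zeta_j$. Fix $0<z<\min(\theta,\sqrt\theta)$, and $\kappa>0$ with $\PP(|\zeta_1|>\kappa)>0$. The events
$$\Big\{|\zeta_i|>\kappa,\ \min_{[\Lambda-1,\Lambda]}\omega_i\ge z\ell\Big\}$$
are independent and have probability $N^{-z^2/\theta+o(1)}$. Since $z^2<\theta$, Chebyshev's inequality shows that at least $N^{1-z^2/\theta-o(1)}$ of them occur, with probability tending to one. In that case
$$\langle\Xi\rangle_L\ge N^{-1-z^2/\theta+2z-\theta/2-o(1)}.$$
The exponent tends to $-2\rho$ as $z\uparrow\min(\theta,\sqrt\theta)$. By optional stopping,
$$\PP\big((\Xi-\Xi(0))^*(L)<\lambda,\ \langle\Xi\rangle_L\ge\mu\big)\le\lambda^2/\mu.$$
Taking $\lambda=N^{-\rho-\varepsilon}$ and $\mu=N^{-2\rho-\varepsilon}$ gives the lower bound.
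\end{proof}

If $T_*'(0)>0$, the fixed horizon $T_N=T_*$ satisfies (\ref{theta}), with $d_N\sim T_*'(0)/N$ and $\theta=1$. This is exactly the point at which $\rho$ changes form. In this case define
$$v(t):=\E\zeta_1^2\,\sqrt{\frac t{T_*'(0)}}\,\exp\int_0^t\Big(\sigma_\infty^2(u)-\frac1{2u}\Big)du.$$
The integrand is $O(u^{-1/2})$ by Lemma \ref{fold}, and $\dot v=\sigma_\infty^2v\ge0$. Let $\mathcal M$ be a continuous Gaussian martingale with $\mathcal M(0)=0$ and $\langle\mathcal M\rangle=v/2$, and let
$$d\mathcal Y=(a_\infty+b_\infty)\mathcal Y\,dt+e^{\int_0^ta_\infty}d\mathcal M,\qquad\mathcal Y(0)=0.$$

\begin{mythm}\label{clt}
Assume (H), $T_*'(0)>0$, $\E\zeta_1^2>0$ and $T_N=T_*$. Then $N^{1/4}(x^{(N)}-\bar x)$ converges in law to $\mathcal Y$ in $C[0,T_*]$, while
$$N^{1/2}\,\E|x^{(N)}(t)-\bar x(t)|^2\to2\,\E\mathcal Y(t)^2,\qquad0\le t\le T_*.$$
\end{mythm}

\begin{proof}
Let $\|\cdot\|$ denote the $L^2(\Omega)$ norm of the supremum over time. Here $e^L\lesssim N^{1/2}$, so $\|\Xi\|\lesssim N^{-1/4}$. The inequality
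$$\frac d{ds}\E Y_i^2\le(1+1/\ell)\varsigma^2\E Y_i^2+(1+\ell)\E V^2$$
gives $\|\cR V\|\lesssim\ell N^{-1/4}\|V\|$. From (\ref{U2}), (\ref{dec}) and (\ref{V0}),
$$\|M-\bar\xi-\Xi\|\lesssim N^{-1/2}+\ell N^{-1/4}\|M-\bar\xi\|.$$
Since $\|M\|<\infty$, the left side is $o(N^{-1/4})$. By (\ref{mean}) and (\ref{Lop}), we may therefore replace $x^{(N)}-\bar x$ by $\cL\Xi$ in both assertions.

We now use the original clock, in which $\Lambda(t)=\int_0^t\sigma^2du$. Put $v_N:=N^{-1/2}e^\Lambda\,\E\zeta_1^2$. By (\ref{size}) and $w\gtrsim N^{-1/2}$, we have $|\sigma^2-1/(2w^2)|\lesssim t^{-1/2}$. Dominated convergence gives $v_N\to v$. Moreover, $\dot v_N=\sigma^2v_N\to\dot v$ almost everywhere, and $\dot v_N\lesssim t^{-1/2}$. With $\Theta_i:=\zeta_i^2Z_i^2e^{-\Lambda}/\E\zeta_1^2$,
\begin{equation}\label{qv}
N^{1/2}\langle\Xi\rangle_t=\int_0^t\Theta^{(N)}\dot v_N\,du.
\end{equation}

Fix a positive time, so that $2\Lambda=\ell+O(1)$, and let $d\hat\PP:=\Theta_1d\PP$. Under $\hat\PP$, the variable $\log(Z_1^2e^{-\Lambda})$ is normal with mean $2\Lambda$ and variance $4\Lambda$. The variable $\log\zeta_1^2$ is finite, with a law independent of $N$. Thus $\log(\Theta_1/N)/\sqrt{2\ell}$ is asymptotically standard normal under $\hat\PP$. Consequently,
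\begin{align*}
N\PP(\Theta_1>N)&=\hat\E[(N/\Theta_1)\one_{\{\Theta_1>N\}}]\to0,\\
N^{-1}\E[\Theta_1^2\one_{\{\Theta_1\le N\}}]&=\hat\E[(\Theta_1/N)\one_{\{\Theta_1\le N\}}]\to0,\\
\E[\Theta_1\one_{\{\Theta_1\le N\}}]&=\hat\PP(\Theta_1\le N)\to1/2.
\end{align*}
By Chebyshev's inequality, $\Theta^{(N)}\to1/2$ in probability at each positive time.

The process $\Theta^{(N)}$ is a nonnegative martingale with mean one, so its supremum exceeds $\lambda$ with probability at most $1/\lambda$. Truncating at $\lambda$ and using dominated convergence in (\ref{qv}), we obtain $N^{1/2}\langle\Xi\rangle_t\to v(t)/2$ in probability.

Continuous martingales that start at zero, and whose brackets converge in probability at each time to a continuous deterministic function, converge in law to the Gaussian martingale with that bracket \cite[Theorem 7.1.4]{EK}. Since $N^{1/4}\Xi(0)\to0$ in $L^2$, it follows that $N^{1/4}\Xi\Rightarrow\mathcal M$. By (\ref{L1}), $\cL$ converges in operator norm to its analogue with coefficients $a_\infty,b_\infty$, which maps $\mathcal M$ to $\mathcal Y$. This proves the first assertion.

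The second follows from $\cL\Xi=\Psi(\Xi(0)+\int_0^t\Phi\Psi^{-1}d\Xi)$, It\^o's isometry and (\ref{qv}), because $\E\Theta^{(N)}=1$.
\end{proof}

\section{Examples}

We begin with a class of games to which Theorem \ref{clt} applies whenever the initial states are not deterministic.

\begin{mypro}
Let the coefficients be constant, with $R<0$, $DG\ne0$, $H>S_*$ and $\varphi<0$ on $(S_*,H]$. The last condition holds whenever $H$ is close enough to $S_*$. If $\Gamma\le0$, $\Gamma_0\le0$ and $\Gamma Q+\Gamma_0H<0$, then (H) holds and $T_*'(0)>0$.
\end{mypro}

\begin{proof}
Let $h=0$. Since $\varphi(y)\to-\infty$ as $y\downarrow S_*$, the function $S$ reaches $S_*$ at a finite time $T_*$. As in Lemma \ref{fold}, $1/\alpha$ is integrable. The equation for $K$ has a nonnegative source and initial value, so $K\ge0$. Also $K'\le2(A-B\beta/\alpha)K-\Gamma Q$, so $K$ is bounded. Then $\phi$ solves a linear equation with integrable coefficients, and (H) follows.

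For small $h>0$ we again have $K\ge0$, so $P\le S$. As long as $P>S_*$, (\ref{ricP}) gives
$$P'=(1-h\Gamma)Q+\min_u\big\{2(A+Bu)P+(C+Du)^2S+Ru^2\big\}\ge\varphi(P)-h\Gamma Q.$$
By comparison,
$$T_*(h)\ge\int_{S_*}^{(1-h\Gamma_0)H}\frac{dy}{|\varphi(y)|+h\Gamma Q}.$$
At $h=0$ the right side equals $T_*$ and has a positive derivative.
\end{proof}

The staircase is fully explicit in the following game:
\begin{equation}\label{ex}
dx_i=u_i\,dt+(u_i+1)dW_i,\qquad J_i^N=\frac12\E\Big[\big(x_i(T)-x^{(N)}(T)\big)^2-\frac12\int_0^Tu_i^2dt\Big].
\end{equation}
Here (\ref{ric}) is solved by $K=-S/(1-h)$, $\phi=0$ and $(1-h)S'=-S^2/(S-\frac12)$, with $S(0)=(1-h)^2$. Thus (H) holds, and
$$T_*(h)=(1-h)\Big[\log\big(2(1-h)^2\big)+\frac1{2(1-h)^2}-1\Big],\qquad F(y)=y-1.$$
Equation (\ref{ode}) reads $\dot{\bar x}^y=-\frac d{dt}\log S$. For $T_N=T_*(1/N)-N^{-\theta}$, with $\theta>0$ not a multiple of $4$, Theorem \ref{stair} gives
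$$\E x^{(N)}(T_N)\to\bar\xi-\log2,\qquad x^{(N)}(T_N)\to\bar\xi-\log2-\lfloor\theta/4\rfloor\quad\text{in probability}.$$
In this example $T_N<T_*$ for large $N$, so the limiting Riccati system is also regular on each interval $[0,T_N]$.

Our last result removes the dependence of the horizon on $N$.

\begin{mythm}\label{fixed}
For every integer $k\ge1$ there are step coefficients satisfying (A3) and (H) such that
$$T_*(h)=T_*+h^k+O(h^{k+1}),$$
with $F$ as close as desired to the map $y\mapsto y-1$.

Consequently, for every initial law as in (A1) and every $n\ge1$, there is a game with coefficients and horizon $T=T_*$ independent of $N$ that has the following properties. For large $N$, $\alpha_N>0$ on $[0,T]$ and the Nash equilibrium is unique. For every $t\in(0,T]$,
$$\E x^{(N)}(t)\to\bar x(t),\qquad x^{(N)}(t)\to\bar x^{y_n}(t)\ne\bar x(t)\quad\text{in probability}.$$
\end{mythm}

\begin{proof}
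The second part follows from the first. Take $k=4n+1$, and $F$ so close to $y\mapsto y-1$ that $y_n\ne\bar\xi$. Then apply Proposition \ref{nash} and Theorem \ref{stair} with $\theta=k$.

On $[r_0,\infty)$ we use the coefficients of (\ref{ex}). Let $\mathcal T(S,K,h)$ be the time that (\ref{ric}), with these coefficients, needs to reach $\alpha=0$ from $(S,K,0)$. By Lemma \ref{fold}, $\mathcal T$ is smooth near $(1,-1,0)$, and $\partial_S\mathcal T>0$ there. We shall design the coefficients on $[0,r_0)$ so as to prescribe the {\it jet} of $S(r_0)$, that is, its Taylor polynomial of degree $k$ in $h$.

{\it Step 1: elementary pieces.} Take $H=1$ and $\Gamma_0=\eta_0=0$, so that $(S,K,\phi)(0)=(1,0,0)$. The interval $[0,r_0)$ consists of pieces of unit length. On each piece $R=1$ and all other coefficients vanish, unless stated otherwise. In particular, $\phi$ stays zero and $K$ does not affect $S$. There are four types.

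(a) $Q=q\ge0$, $\Gamma=\lambda$. Then $S\mapsto S+q(1-\lambda h)^2$ and $K\mapsto K-q\lambda(1-\lambda h)$.

(b) $2A=\log\mu$. Then $(S,K)\mapsto\mu(S,K)$.

(c) $D=1$, $C^2=-2A=R\ge1$. Then $S'=-RS^2/(R+S)$. As $R\to\infty$, the time-one map converges to $S\mapsto S/(1+S)$, locally uniformly on $S>0$ with all derivatives.

(d) $C^2=-2A$. Then $S$ is unchanged and $K\mapsto e^{-C^2}K$.

{\it Step 2: approximating jets.} We prove the following by downward induction on $j=k+1,\dots,1$. Given a compact family of jets $1+\sum_{i=j}^kz_ih^i$ and a tolerance, there is a finite sequence of pieces, with parameters continuous in $z$, that carries $S=1$ to within that tolerance of the given jet. For $j=k+1$ no piece is needed.

For $2\le j\le k$, $q>0$ and $0<\mu\le1$, consider
$$\mathcal O(S):=\mu\,\frac{S+q(1-\lambda h)^2}{1+S+q(1-\lambda h)^2}+1-\mu\,\frac{1+q}{2+q}.$$
This is the composition of (a), the limit of (c), (b) and (a). We have
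$$\mathcal O(1)=1+\mu\sum_{i\ge1}\pi_i(q)\lambda^ih^i,$$
where the $\pi_i(q)$ are the Taylor coefficients of $-1/(2+q(1-h)^2)$. With $\omega:=\sqrt{2/q}$, partial fractions give
$$\pi_j(q)=-\frac{\sin\big((j+1)\arctan\omega\big)}{q\,\omega\,(1+\omega^2)^{(j+1)/2}}.$$
Since $j\ge2$, the function $\pi_j$ has a simple zero, at $\arctan\omega=\pi/(j+1)$. It thus has a continuous local inverse near the value $0$. Fix $\kappa>0$ so large that $q:=\pi_j^{-1}(z_j/\kappa)$ is defined on the whole family, and put $\mu:=\kappa\lambda^{-j}$. The coefficient of $h^j$ in $\mathcal O(1)$ is then $z_j$, and those of $h,\dots,h^{j-1}$ are $O(1/\lambda)$. Fix $\lambda$ large.

For $j=1$, use instead $\mathcal O(S):=\frac12\big(S+(1+z_1h)^2\big)$, for which $\mathcal O(1)=1+z_1h+O(h^2)$.

In both cases $\partial_S\mathcal O>0$. We can therefore solve recursively for an input jet $1+O(h^{j+1})$ whose image has the coefficients $z_{j+1},\dots,z_k$. This does not alter the coefficients of order at most $j$. The inputs depend continuously on $z$ and form a compact family, which the induction hypothesis approximates as closely as we wish. Taking $R$ large in (c) completes the induction.

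{\it Step 3: exact matching.} After the pieces obtained for $j=1$, append (d) with $C$ so large that the jet of $K$ becomes uniformly small. Then append (b) with $\mu=1/2$, and (a) with $q=1/2$, $\lambda=2$. The jets of $S(r_0)$ and $K(r_0)$ are now as close as we wish to
$$S_z(h):=\frac12\Big(1+\sum_{i=1}^kz_ih^i\Big)+\frac12(1-2h)^2\quad\text{and}\quad K_0(h):=-(1-2h).$$

Let $\mathcal J(z)$ be the vector of coefficients of $h,\dots,h^k$ in $\mathcal T(S_z(h),K_0(h),h)$. Its $i$th entry is $\frac12\partial_S\mathcal T(1,-1,0)\,z_i$ plus a polynomial in $z_1,\dots,z_{i-1}$. Hence $\mathcal J$ is a homeomorphism of $\mathbb R^k$.

Let $\mathbb B$ be the closed unit ball centered at $\mathbf e:=(0,\dots,0,1)$, and carry out the construction for the family $\mathcal J^{-1}(\mathbb B)$. The vector $\tilde{\mathcal J}(z)$ of the corresponding coefficients of the actual function $T_*(h)$ is continuous in $z$. For a small enough tolerance, $|\tilde{\mathcal J}-\mathcal J|\le1$ on the family. Then
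$$\mathbf p\mapsto\mathbf e+\mathbf p-\tilde{\mathcal J}(\mathcal J^{-1}(\mathbf p))$$
maps $\mathbb B$ continuously into itself. Brouwer's theorem gives a point $z$ with $\tilde{\mathcal J}(z)=\mathbf e$, which is the required expansion.

At $h=0$ we have $\alpha\ge1$ on $[0,r_0)$, and $(S,K,\phi)(r_0)$ is arbitrarily close to $(1,-1,0)$. By Lemma \ref{fold} applied to (\ref{ex}), assumption (H) holds and $F$ is arbitrarily close to $y\mapsto y-1$.
\end{proof}

\section{Conclusions}

In an indefinite LQ-MFG, a positive $N$-player effective weight and a unique equilibrium do not suffice to replace the state average by the usual mean field. Near the critical horizon, under (H), the limit of the state average runs through the trajectories started at $\bar\xi,F(\bar\xi),F^2(\bar\xi),\dots$, while its expectation stays with the first. Each step occurs in a game with fixed, though finely tuned, data. We have not treated the transition values $\theta=4,8,\dots$, the limit laws for $1<\theta<4$, or vector-valued states.

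\end{document}
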